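\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\Bin}{\mathrm{Binom}}

\title{A short security reduction for random ensemble classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the reduction of Shi, Hsu and Bishop, which turns an attack on a random ensemble into an attack on one random binary classifier. We obtain their failure rate exactly, for every threshold and any number of queries, and the reduction succeeds with probability one. Their theorem needs two provisos, and we show by example that it is false without either. The code length must be at least a constant multiple of the logarithm of the number of classes. Also, the accuracy in the security challenge must be that of the returned perturbation against a random code, rather than against the code that was queried. For attacks on the queried code we prove a weaker bound that depends on the number of queries.
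\end{abstract}

\section{Introduction}

An output code reduces an $N$-class problem to $M$ binary problems by giving each class a codeword of length $M$ \cite{DB95}. James and Hastie \cite{JH97} studied the accuracy of random output codes. Later work has used output codes against adversarial examples, both empirically \cite{VS19} and with certificates for a fixed code \cite{LALE26}. Shi, Hsu and Bishop \cite{SHB19} treat a random code as a secret key. Their main theorem says that an adversary who can fool the ensemble can also flip the prediction of a single randomly relabeled binary classifier, without querying it. We know of no other proof of that theorem.

Their argument plants the binary classifier in one column of the ensemble. It estimates the volume of Hamming spheres to argue that deleting a column changes no query answer. Union bounds over queries and columns are then used to make the columns independent of the attack, and Hoeffding's inequality is applied to one target class.

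We keep only the last of these steps. The reduction can build an entire ensemble for itself, so nothing has to be planted or deleted, and no volume estimate or conditional independence argument is needed. What remains is to pass from one target class to all of them without losing a factor $N-1$. The loss can be avoided because a single output bit cannot track many independent signs at once. For the small failure rates that matter for security, this takes one line of calculation.

We do not prove the printed statement without qualification, because without qualification it is false. It fails when $N$ is exponentially large in $M$, which is outside the regime its authors intend. It also fails if the attack is scored against the very code it queried, a situation their argument sets out to cover. Section~\ref{sec:negative} gives the counterexamples, and Section~\ref{sec:results} gives bounds that do hold in both situations.

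\section{Preliminaries}

The model is that of \cite[Section 2]{SHB19}. There is a feature space $\mathcal X\subset\mathbb R^d$, a set $\mathcal P$ of allowed perturbations, and a set of $N\ge2$ classes. The training data $\{(x_i,y_i)\}$ and the binary learning algorithm $\mathsf{ML}$ are public. The symbol $\omega$ denotes abstention, and $\log$ is the natural logarithm.

\subsection{Random binary classifiers}

For $z\in\{\pm1\}^N$ let $f_z=\mathsf{ML}(\{(x_i,z_{y_i})\})$. As in \cite{SHB19}, the learner satisfies $f_{-z}=-f_z$. Fix a challenge point $(x,y)$. Following \cite[Section 2.3]{SHB19}, the binary classifiers are correct at the unperturbed point, so $f_z(x)=z_y$. We call every label $t\ne y$ a \emph{target}.

\begin{definition}[Binary challenge]
For uniform $z$, a perturbation $\rho\in\mathcal P$ and a target $t$, put
\[
\delta_t(\rho)=\Pr[\,f_z(x+\rho)=f_z(x)\mid z_y=+1,\ z_t=-1\,].
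\]
Then $\rho$ solves the binary challenge for $t$ with failure rate $\delta$ if $\delta_t(\rho)<\delta$. The solver may not query $f_z$.
\end{definition}

By the sign symmetry, $\delta_t(\rho)=\Pr[f_z(x+\rho)=z_y\mid z_t\ne z_y]$.

\subsection{Main construction}

\begin{construction}[Random ensemble \cite{SHB19}]
Fix $r\in(0,1/2)$ with $Mr\in\mathbb Z$. Draw $Z\in\{\pm1\}^{N\times M}$ uniformly, with rows $Z_i$ and columns $Z^j$. For a point $q$ let $C(q)=(f_{Z^1}(q),\dots,f_{Z^M}(q))$. The ensemble finds the row $Z_i$ nearest to $C(q)$ in Hamming distance, with ties going to the smallest label. It outputs $F_Z(q)=i$ if that distance is less than $Mr$, and $\omega$ otherwise.
\end{construction}

\begin{definition}[Ensemble challenge]\label{def:ensemble}
An algorithm solves the ensemble challenge with accuracy $\epsilon\in(0,1)$ if, after $Q$ nonadaptive queries to the ensemble, it returns a perturbation $\rho\in\mathcal P$ satisfying
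\[
W(\rho):=\Pr_Z\big[F_Z(x+\rho)\notin\{F_Z(x),\omega\}\big]>\epsilon .
\]
\end{definition}

This takes the wording of \cite[Section 2.4]{SHB19} literally: the inequality is a condition on the returned $\rho$. One could instead let the same $Z$ answer the queries and judge the attack, so that $\rho$ varies with $Z$ inside the probability. We call that the \emph{same-code challenge}. Neither version names a target, so a reduction can only promise to solve the binary challenge for some target.

\section{Security results}\label{sec:results}

Write $H_2$ for the binary entropy function, and set
\[
\Delta(\epsilon)=2\left(r+\sqrt{\frac{\log(1/\epsilon)}{2M}}\right),
\qquad
\eta=4NQ\sqrt{\frac{1-r}{2\pi Mr}}\;2^{-M(1-H_2(r))}.
\]
The main theorem of \cite{SHB19} asserts that a solver for the ensemble challenge yields, with probability at least $1-\eta$, a solution of the binary challenge with failure rate below $\Delta(\epsilon)$. Part (i) below is this conclusion with $\eta$ replaced by $0$.

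\begin{theorem}\label{thm:main}
Let $r\in(0,1/2)$ with $Mr\in\mathbb Z$, and let $\mathcal A$ solve the ensemble challenge with accuracy $\epsilon$, using any number of queries. By training $M$ classifiers and running $\mathcal A$ once, one obtains with probability $1$ a perturbation $\rho\in\mathcal P$ with the following properties.
\begin{enumerate}
\item[(i)] If $M\ge1152\log(2NM)$, then $\delta_t(\rho)<\Delta(\epsilon)$ for some target $t$.
\item[(ii)] For all $M$ and $N$, some target has $\delta_t(\rho)<\Delta(\epsilon/(N-1))$, and every target with $\Pr_Z[F_Z(x+\rho)=t]>\epsilon$ has $\delta_t(\rho)<\Delta(\epsilon)$.
\end{enumerate}
\end{theorem}

The condition in (i) holds once $M$ exceeds an absolute constant times $\log N$. In particular it holds for large $N$ in the regime $M=\Omega(\mathrm{poly}(N))$ of \cite{SHB19}. We have not optimized the constant.

In the same-code challenge the queries have a cost. We bound it by the description-length argument from adaptive data analysis \cite{DFHPRR15}.

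\begin{theorem}\label{thm:same}
Let a deterministic algorithm $\mathcal A$ solve the same-code challenge with accuracy $\epsilon$ using $Q$ queries, possibly adaptive. With fewer than $1/\epsilon$ runs of $\mathcal A$ in expectation, one obtains $\rho\in\mathcal P$ and a target $t$ such that, for each $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\delta_t(\rho)<\Delta\big(\epsilon\beta/(N+1)^{Q+1}\big).
\]
\end{theorem}

The full proofs are in Appendix~\ref{sec:proofs}. Here is the argument for Theorem~\ref{thm:main}(i) when $\Delta(\epsilon)\le2/5$. This case includes the application in \cite{SHB19}, where $\Delta(\epsilon)\to0$.

Run $\mathcal A$ on an ensemble of our own and fix its output $\rho$. Write $\Delta(\epsilon)=2(r+s)$, so that $\epsilon=e^{-2Ms^2}$, and suppose every target has $\delta_t(\rho)\ge2(r+s)$. For a random code, the distance from $C(x+\rho)$ to $Z_t$ is $\Bin(M,p_t)$, where
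\[
p_t=\Pr[f_z(x+\rho)\ne z_t]\ge\delta_t(\rho)/2\ge r+s.
\]
Two independent signs differ half the time, so $p_t+p_u\ge1/2$ for $t\ne u$. Thus all targets but at most one have $p_t\ge1/4\ge r+s+1/20$. A successful attack brings some target within distance $Mr-1$, so Hoeffding's inequality gives
\[
W(\rho)\le e^{-2M(s+1/M)^2}+Ne^{-2M(s+1/20)^2}
\le\epsilon\big(e^{-2/M}+Ne^{-M/200}\big)\le\epsilon .
\]
The last step uses $e^{-2/M}\le1-1/M$ and $Ne^{-M/200}\le1/(2M)$. This contradicts $W(\rho)>\epsilon$.

\section{Negative results}\label{sec:negative}

Three examples show that the hypotheses of Theorem~\ref{thm:main}(i) cannot be dropped. In all of them $y=1$ and there is one training point per class. The learner then sees $z$, so any rule with $f_{-z}=-f_z$ is admissible.

\subsection{Attacks on the queried code}

The column-deletion lemma of \cite{SHB19} bounds the probability that $C(q)$ lies on the decoding boundary by the fraction of the cube that the boundary occupies. But $C(q)$ depends on the code. If $f_z(q)\ne z_y$ with probability $r$, then $C(q)$ is at distance exactly $Mr$ from $Z_y$ with probability at least $1/(M+1)$. Queries can therefore reveal the columns. The following attack does this by threshold group testing, in the sense of \cite{Dam06}.

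Let $N=M\to\infty$, and choose $K=2^\ell$ with $M^3\le K<2M^3$. Regard
\[
h(z)=(z_3z_4,\ z_5z_6,\ \dots,\ z_{2\ell+1}z_{2\ell+2})
\]
as an element of $\mathbb Z_K$. For each $t$, this hash is uniform and independent of $(z_1,z_2,z_t)$. For $q\in\mathbb R^K$ define
\begin{equation}\label{eq:stump}
f_z(q)=\begin{cases}z_2&\text{if }q_{h(z)}=1,\\ z_1&\text{otherwise.}\end{cases}
\end{equation}
Take $x=0$, and let $\mathcal P$ consist of the indicator vectors $\mathbf 1_B$ with $|B|\le M$. Such a perturbation changes $f_z$ only if $h(z)\in B$. Hence
\[
\delta_t(\rho)\ge1-M/K\ge1-M^{-2}\qquad\text{for all $\rho\in\mathcal P$ and all targets $t$.}
\]

The attacker queries $\mathbf 1_I$ for every cyclic interval $I\subseteq\mathbb Z_K$, including the empty one, so $Q\le K^2$. Call a column \emph{split} if its first two entries differ. Let $n$ be the number of split columns, and $n(I)$ the number of those with hash in $I$. The word $C(\mathbf 1_I)$ is at distance $n(I)$ from $Z_1$ and $n-n(I)$ from $Z_2$. Its distance from any other row is $\Bin(M,1/2)$.

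By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these other distances exceed $M/3$, we have $0<n\le2M/3$, and the $M$ hashes are distinct. On this event,
\[
F_Z(\mathbf 1_I)=1\iff n(I)<\kappa:=\min\{Mr,\lfloor n/2\rfloor+1\},
\]
and $1\le\kappa\le n$. So $b$ is the hash of a split column exactly when some interval $I$ starting at $b$ has $F_Z(\mathbf 1_I)\ne1$ and $F_Z(\mathbf 1_{I\setminus\{b\}})=1$. (For the forward direction, take $n(I)=\kappa$.) The attacker collects these $b$ into a set $B$ and returns $\mathbf 1_B$, or $0$ if $|B|>M$. On the event above, $C(\mathbf 1_B)=Z_2\ne Z_1$, so the ensemble outputs $2$.

This one nonadaptive attack wins the same-code challenge with probability $1-o(1)$ at every threshold. For $r\le1/4$ we have $\Delta(1/2)\le1/2+o(1)$ and $\eta\to0$, yet every allowed perturbation has failure rate $1-o(1)$. The same-code reading of the theorem is therefore false, even with $r=1/N$ and polynomially many queries.

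When $r=1/M$ and $M$ is a power of two, one can take $K=4M$ and query only singletons, since $F_Z(\mathbf 1_{\{b\}})=1$ exactly when $n(\{b\})=0$. Then $4M$ queries succeed while every $\delta_t(\rho)\ge3/4$. Theorem~\ref{thm:same} tolerates $Q=o(M/\log N)$, so at this threshold its query budget is optimal up to a logarithmic factor.

\subsection{Short codes}

The concentration lemma of \cite{SHB19} takes a union bound over targets and later omits the resulting factor $N-1$. For short codes this factor matters.

Let $M\to\infty$ through multiples of $10$, with $N=2^{0.9M}$, $r=1/M$ and $Q=1$. Let $\mathcal P=\{\rho\}$, with $f_z(x)=z_1$ and $f_z(x+\rho)=z_1z_2z_3$. Then $\delta_t(\rho)=1/2$ for every target. Given the first three rows, each other row equals $C(x+\rho)$ independently with probability $2^{-M}$. The attack succeeds if one of them does and $C(x+\rho)\ne Z_1$. Thus, for large $M$,
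\[
W(\rho)\ge1-(1-2^{-M})^{N-3}-2^{-M}>\epsilon:=2^{-0.1M-1}.
\]
However, $\Delta(\epsilon)\to\sqrt{(\log2)/5}<0.38$. Also $2^{MH_2(1/M)}\le eM$, so $\eta\le5M2^{-0.1M}\to0$. A hypothesis of the form $M=\Omega(\log N)$ is therefore necessary.

\subsection{Errors at the challenge point}

The convention $f_z(x)=z_y$ cannot be weakened to $F_Z(x)=y$ with high probability. Use the rule \eqref{eq:stump} with $K=16$, $N=10$ and $r=1/25$. Let $\mathcal P=\{\rho\}$, where $x=\mathbf 1_{\{0\}}$ and $x+\rho=\mathbf 1_{\mathbb Z_{16}\setminus\{1\}}$. The events $f_z(x)\ne z_1$ and $f_z(x+\rho)\ne z_2$ each have probability $1/32<r$. So $F_Z(x)=1$ and $F_Z(x+\rho)=2$ with probability tending to $1$ as $M\to\infty$. But the binary output is unchanged when $h(z)\in\{0,1\}$. Every $\delta_t(\rho)$ is then at least $1/8$, while $\Delta(1/2)\to2/25$.

\section{Discussion}

The reduction of \cite{SHB19} comes down to a statement about one fixed perturbation. The columns are then independent by construction, and only a bounded number of targets contribute appreciably to the chance of success. This gives the original failure rate with no error term.

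Hardness of the binary challenge alone does not protect a code against arbitrary polynomially many queries to that same code. Our counterexamples use artificial learners, so they do not show that ensembles of trained networks are insecure. They show that such a guarantee would need a further assumption about the learner.

\begin{thebibliography}{DFHPRR15}
\bibitem[Bli86]{Bli86} V.~M. Blinovsky. Bounds for codes in the case of list decoding of finite volume. \emph{Problems of Information Transmission} 22, 1986.
\bibitem[Dam06]{Dam06} P. Damaschke. Threshold group testing. In \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, 707--718, 2006.
\bibitem[DB95]{DB95} T.~G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{J. Artificial Intelligence Research} 2, 263--286, 1995.
\bibitem[DFHPRR15]{DFHPRR15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629, 2015.
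\bibitem[DZ18]{DZ18} D. Dmitriev and M. Zhukovskii. On monotonicity of Ramanujan function for binomial random variables. arXiv:1807.06527, 2018.
\bibitem[Hoe63]{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30, 1963.
\bibitem[JH97]{JH97} G. James and T. Hastie. The error coding and substitution PaCTs. \emph{NIPS}, 1997.
\bibitem[JS68]{JS68} K. Jogdeo and S.~M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann. Math. Statist.} 39, 1191--1195, 1968.
\bibitem[LALE26]{LALE26} S. Liu, T. Alpcan, C. Leckie and S. Erfani. Correcting errors, correctly: certified robustness for error-correcting output codes. arXiv:2612.21457, 2026.
\bibitem[SHB19]{SHB19} K. Shi, D. Hsu and A. Bishop. A cryptographic approach to black box adversarial machine learning. arXiv:1906.03231, 2019.
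\bibitem[VS19]{VS19} G. Verma and A. Swami. Error correcting output codes improve probability estimation and adversarial robustness of deep neural networks. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

Fix $\rho$, and abbreviate $\delta_t=\delta_t(\rho)$. For each label $i$, put
\[
p_i=\Pr_z[f_z(x+\rho)\ne z_i],\qquad P_i=\Pr_Z[F_Z(x+\rho)=i].
\]
The distance $D_i$ from $C(x+\rho)$ to $Z_i$ is $\Bin(M,p_i)$, because the columns are independent. The output $t$ requires both $D_t<Mr$ and $D_t\le D_y$. Since $C(x)=Z_y$, either $F_Z(x)=y$, or an earlier row equals $Z_y$ and $F_Z$ never outputs $y$. In both cases a successful attack ends at a target, so $W(\rho)\le\sum_{t\ne y}P_t$.

The second part of the following lemma is the averaging count familiar from list decoding \cite{Bli86}.

\begin{lemma}\label{lem:signs}
Every target satisfies $p_t\ge\delta_t/2$ and $p_t-p_y=\delta_t-1/2$. The values $p_i$ of any four distinct labels sum to at least $5/4$.
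\end{lemma}

\begin{proof}
The event $z_t\ne z_y$ contributes $\delta_t/2$ to $p_t$ and $(1-\delta_t)/2$ to $p_y$. Its complement contributes equally to both. Four independent signs split three to one with probability $1/2$, and two to two with probability $3/8$. Any bit disagrees with at least one of them in the first case, and with two in the second. The expected number of disagreements is thus at least $1/2+2\cdot3/8=5/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sample a code, train its $M$ classifiers, use them to answer the queries of $\mathcal A$, and return its output $\rho$. The challenge classifier is never queried, and $W(\rho)>\epsilon$ by Definition~\ref{def:ensemble}.

Since $p_t\ge\delta_t/2$, Hoeffding's inequality for $D_t$ shows that, for any perturbation and any $\gamma\in(0,1)$,
\begin{equation}\label{eq:one}
\delta_t\ge\Delta(\gamma)\quad\Longrightarrow\quad P_t\le\gamma .
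\end{equation}
Some target has $P_t>\epsilon/(N-1)$, so both statements in (ii) follow.

For (i), write $\epsilon=e^{-2Ms^2}$ with $s>0$, and put $p=r+s$. Suppose that $\delta_t\ge2p$ for every target. Then $p\le1/2$, and Lemma~\ref{lem:signs} gives $p_t\ge p$ and $p_t-p_y\ge2p-1/2$.

Set aside the two targets with the smallest $p_t$ (the only target, if $N=2$). By Lemma~\ref{lem:half} below, each has $P_t\le(\frac12-\frac1{4M})\epsilon$. Every other target $t$ has $P_t\le\epsilon e^{-M/1152}$, as we now check. Note that $2/48^2=1/1152$.
\begin{itemize}
\item If $p\le1/3$, apply Lemma~\ref{lem:signs} to $y$, $t$ and the two targets set aside. It gives $5/4\le p_y+3p_t\le4p_t-2p+1/2$, so $p_t\ge p+1/48$. Hoeffding's inequality for $D_t$ yields $P_t\le e^{-2M(s+1/48)^2}$.
\item If $r\ge13/48$, then $D_t-D_y$ is a sum of $M$ independent terms in $[-1,1]$, each with mean at least $2p-1/2\ge2(s+1/48)$. Hoeffding's inequality yields $P_t\le\Pr[D_t\le D_y]\le e^{-2M(s+1/48)^2}$.
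\item Otherwise $[r,p]$ contains $[13/48,1/3]$, where $1/(u(1-u))\ge4+\frac12$. The exponent in Lemma~\ref{lem:half} is then $\Lambda\ge2s^2+\frac12\int_0^{1/16}v\,dv=2s^2+1/1024$.
\end{itemize}
Summing over the targets and using $M\ge1152\log(2NM)$,
\[
W(\rho)\le\epsilon\Big(1-\frac1{2M}+Ne^{-M/1152}\Big)\le\epsilon ,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}]
Run $\mathcal A$ on fresh simulated ensembles until it succeeds, and return its $\rho$ together with the target $t=F_Z(x+\rho)$. Each query has at most $N+1$ answers, so the pair $(\rho,t)$ belongs to a fixed list of at most $L=(N+1)^{Q+1}$ pairs. Call a pair bad if $\delta_t(\rho)\ge\Delta(\epsilon\beta/L)$. By \eqref{eq:one} and a union bound over the list, one run succeeds with a bad pair with probability at most $\epsilon\beta$. A run succeeds with probability greater than $\epsilon$. So the returned pair is bad with probability at most $\beta$, and the expected number of runs is less than $1/\epsilon$.
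\end{proof}

\section{Probability inequalities}

We cite two classical facts. The second is needed only when $\Delta(\epsilon)>2/5$, since Section~\ref{sec:results} handles the other case without it.

\begin{lemma}[Hoeffding \cite{Hoe63}]
Let $S$ be a sum of $M$ independent random variables, each with values in an interval of length $w$. Then $\Pr[S\le\mathbb ES-M\alpha]\le e^{-2M\alpha^2/w^2}$ for all $\alpha>0$.
\end{lemma}

\begin{lemma}[Jogdeo and Samuels \cite{JS68}; restated as Theorem 1 of \cite{DZ18}]\label{lem:js}
If $k$ is an integer with $0<k<M/2$ and $X\sim\Bin(M,k/M)$, then $\Pr[X<k]\le\frac12-\frac13\Pr[X=k]$.
\end{lemma}

The usual change of measure behind the Chernoff bound turns this into a tail estimate.

\begin{lemma}\label{lem:half}
Let $0<r<p\le1/2$ with $Mr\in\mathbb Z$, and let $D\sim\Bin(M,p')$ with $p'\ge p$. Then
\[
\Pr[D<Mr]\le\Big(\frac12-\frac1{4M}\Big)e^{-M\Lambda},
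\qquad\text{where}\quad
\Lambda=\int_r^p\frac{u-r}{u(1-u)}\,du\ \ge\ 2(p-r)^2 .
\]
\end{lemma}

\begin{proof}
The probability decreases in $p'$, so take $p'=p$. Let $X\sim\Bin(M,r)$. The ratio $\Pr[D=i]/\Pr[X=i]$ increases with $i$. At $i=Mr$ it equals $e^{-M\Lambda}$, because $\Lambda=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}$. Hence $\Pr[D<Mr]\le e^{-M\Lambda}\Pr[X<Mr]$. Since $Mr$ is the mode of $X$ and $M\ge3$, we have $\Pr[X=Mr]\ge\frac1{M+1}\ge\frac3{4M}$, and Lemma~\ref{lem:js} gives the stated bound. The lower bound on $\Lambda$ follows from $u(1-u)\le1/4$.
\end{proof}

\end{document}
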